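# Persuasion and Delegation in Algorithm-Assisted Decisions: A Short Proof of the Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal chooses how much a public algorithm reveals about a binary state, subject to a binary Blackwell bound. She then either takes a binary action or delegates it to an agent who holds a conditionally independent binary signal. Both players want to match the state, they may weigh errors differently, and the agent breaks ties in the principal's favor. Xu (2024) characterizes the optimal algorithm in this model. We give a short, self-contained proof of that characterization in two steps: (1) On each side of a single threshold, the principal's payoff is a maximum of affine functions. (2) A line that bounds this payoff at three beliefs therefore bounds it at every feasible belief, and one such line certifies the optimum. The argument also covers algorithms with any finite number of outputs, and it avoids a monotonicity step in the original proof that does not hold in general.

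## 1 Introduction

An organization that adopts a prediction algorithm must decide what the algorithm reports and who acts on the report. A lender, for instance, may decide an application from a score alone or send it to a loan officer. The officer knows things that the score omits, but he may be more cautious than the lender would like. Should the lender make the score as informative as she can?

Xu (2024) answers this question in a model with a binary state, action and private signal. The answer is that paper's main result, its Proposition 8. It depends on the principal's payoff at three beliefs: the two posteriors of the most informative feasible signal, and the threshold $\rho$ at which the agent becomes willing to take the principal's favored action after favorable private news. The most informative signal is optimal exactly when the three resulting points lie on a convex curve. Otherwise the principal places a posterior at $\rho$.

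We give a simpler proof of this result under the same assumptions. Proposition 1 computes the principal's payoff by observing that only three plans are ever carried out: always take action 0, always take action 1, or follow the private signal. Corollary 2 reads off when delegation is strictly valuable. Proposition 3 is Xu's characterization. To prove it, we draw a line through two of the three points and check that it does not pass below the third.

The only earlier proof we know of is the original one. It reads the shape of the payoff from diagrams, sorts signals by the position of their posteriors relative to $\rho$, and compares them by moving posteriors outward and inward. One of these comparisons can fail, as we show in Section 4.1, although the proposition itself is correct. Our proof needs none of these comparisons, because a single inequality bounds all feasible signals at once.

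The model, the threshold, the three-point criterion and the use of convexity on either side of $\rho$ are due to Xu (2024). Our tools come from the persuasion literature. Optimizing over distributions of posteriors goes back to Aumann and Maschler (1995) and Kamenica and Gentzkow (2011). Certifying optimality with an affine upper bound is the elementary direction of persuasion duality (Dworczak and Kolotilin, 2024). Reducing the problem to the extreme points of regions on which the payoff is convex is the idea behind the posterior covers of Lipnowski and Mathevet (2018). Our contribution is the direct derivation of the payoff and the short argument that results from combining it with these ideas. No result from these papers is assumed below.

## 2 Problem Setting

We use the model of Xu (2024). A principal (she) and an agent (he) assign prior probability $\mu\in(0,1)$ to $\Theta=1$, where $\Theta\in\{0,1\}$ is the state. The principal commits to a public signal $S_1$. After seeing its realization, she either chooses an action in $\{0,1\}$ or delegates. If she delegates, the agent chooses the action after seeing both $S_1$ and a private signal $S_2$.

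### 2.1 Signals and Informativeness

The private signal is binary and independent of $S_1$ given the state. Its accuracies $q_\theta=\Pr(S_2=\theta\mid\Theta=\theta)$ satisfy $q_0+q_1>1$. The public signal produces an *interim posterior* $X=\Pr(\Theta=1\mid S_1)$, with $\mathbb E[X]=\mu$. When $X=x$, the *final posteriors* after $S_2=0$ and $S_2=1$ are

$$
x^0=\frac{x(1-q_1)}{x(1-q_1)+(1-x)q_0}\;\le\; x^1=\frac{xq_1}{xq_1+(1-x)(1-q_0)}.
$$

If the realization $s$ has probability zero, we set $x^s=s$. This convention affects no payoff.

We identify public signals that induce the same distribution of $X$. For $u\le\mu\le v$, let $\langle u,v\rangle$ denote the signal whose posteriors lie in $\{u,v\}$. It is uninformative if $\mu\in\{u,v\}$. We use the standard description of the Blackwell order, which Appendix A verifies for completeness:

> **(B)** A signal is a garbling of $\langle u,v\rangle$, that is, weakly less informative than it, if and only if its posteriors lie in $[u,v]$.

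The principal may choose any garbling of a given *maximal signal* $\langle a,b\rangle$, where $a<\mu<b$. In Xu's notation, $a=\mu_0^\lambda$ and $b=\mu_1^\lambda$. By (B), the feasible signals are those with posteriors in $[a,b]$. Xu requires $S_1$ to be binary, while we allow any finite number of realizations. The optimal signals we exhibit have at most two, so both versions are covered.

### 2.2 Preferences and Payoffs

Action $y$ in state $\theta$ pays $r_{\theta y}$ to the principal and $v_{\theta y}$ to the agent. Both maximize expected payoffs.

**Assumption 1.** *Each player strictly prefers to match the state: $r_{00}>r_{01}$, $r_{11}>r_{10}$, $v_{00}>v_{01}$ and $v_{11}>v_{10}$.*

Each player thus prefers action 1 above a cutoff belief and action 0 below it. Call the cutoffs $\bar\mu_P,\bar\mu_A\in(0,1)$. An indifferent agent takes the action that the principal prefers, and action 1 if she is indifferent too. Xu's threshold is

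$$
\rho=\begin{cases}
\dfrac{(1-q_0)\bar\mu_A}{(1-q_0)\bar\mu_A+q_1(1-\bar\mu_A)}&\text{if }\bar\mu_P\le\bar\mu_A,\\[3mm]
\dfrac{q_0\bar\mu_A}{q_0\bar\mu_A+(1-q_1)(1-\bar\mu_A)}&\text{if }\bar\mu_P>\bar\mu_A.
\end{cases}
$$

Exchanging the labels 0 and 1 on states, actions and realizations replaces each belief $x$ by $1-x$ and turns the second case into the first. **We therefore assume $\bar\mu_P\le\bar\mu_A$ without loss of generality.** The agent then takes action 1 exactly when his final posterior is at least $\bar\mu_A$. Rearranging the formula for $x^1$ gives

$$
x^1\ge\bar\mu_A\iff x\ge\rho. \tag{1}
$$

At interim posterior $x$, let $U_y(x)=xr_{1y}+(1-x)r_{0y}$ be the principal's payoff from action $y$, and let $D(x)$ be her expected payoff from delegating. Her *optimal delegation-stage payoff* is

$$
H(x)=\max\{U_0(x),U_1(x),D(x)\}.
$$

She designs the public signal to maximize $\mathbb E[H(X)]$.

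## 3 Value of Delegation

Consider the plan that follows the private signal by taking action $S_2$. It gives the principal

$$
F(x)=x\,[q_1r_{11}+(1-q_1)r_{10}]+(1-x)\,[q_0r_{00}+(1-q_0)r_{01}].
$$

Like $U_0$ and $U_1$, this payoff is affine in $x$.

**Proposition 1 (Delegation-stage payoff).** *Under Assumption 1 and the normalization $\bar\mu_P\le\bar\mu_A$,*

$$
H(x)=\begin{cases}\max\{U_0(x),U_1(x)\}&\text{if }x<\rho,\\ \max\{U_0(x),U_1(x),F(x)\}&\text{if }x\ge\rho.\end{cases}
$$

*In particular, $H$ is convex on $[0,\rho]$ and on $[\rho,1]$.*

*Proof.* If $x<\rho$, then $x^0\le x^1<\bar\mu_A$ by (1). The agent always takes action 0, so $D(x)=U_0(x)$.

If $x\ge\rho$, he takes action 1 after $S_2=1$. If he takes action 0 after $S_2=0$, then $D(x)=F(x)$. Otherwise $x^0\ge\bar\mu_A\ge\bar\mu_P$, so the principal also weakly prefers action 1 after $S_2=0$, and $D(x)=U_1(x)\ge F(x)$. Either way the formula holds.

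A maximum of affine functions is convex. On $[0,\rho]$, adding $F$ can only raise the value at the endpoint $\rho$, which preserves convexity. ∎

Below the threshold, the principal gains nothing from the agent's information. From the threshold on, she does as well as if she saw it herself. The same formula tells us when she strictly wants to delegate.

**Corollary 2 (Strict delegation).** *In the setting of Proposition 1, delegation is strictly better than acting directly at $x\in(0,1)$ if and only if $x^0<\bar\mu_P<x^1$ and $x^1\ge\bar\mu_A$.*

*Proof.* By Proposition 1, delegation is strictly better exactly when $x\ge\rho$, $F(x)>U_0(x)$ and $F(x)>U_1(x)$. The first condition is $x^1\ge\bar\mu_A$. Both realizations of $S_2$ have positive probability, and following the signal departs from action 0 only after $S_2=1$. So the second condition is $x^1>\bar\mu_P$. Likewise, the third is $x^0<\bar\mu_P$. ∎

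This recovers Proposition 1 of Xu (2024). That statement has $x^1>\bar\mu_A$, but under the tie-breaking rule the boundary case $x^1=\bar\mu_A>\bar\mu_P$ must be included.

## 5−1. Information Design

Write $P_x=(x,H(x))$. Following Xu, we say that $P_a,P_\rho,P_b$ *can be convexified* if they lie on the graph of a continuous, weakly convex function.

**Proposition 3 (Optimal information design; Xu, 2024).** *In the model of Section 2, the maximal signal $\langle a,b\rangle$ is optimal if and only if $P_a,P_\rho,P_b$ can be convexified. If they cannot, then $a<\rho<b$ and the following signal is optimal:*

1. *$\langle\rho,b\rangle$, if $\mu>\rho$;*
2. *$\langle a,\rho\rangle$, if $\mu<\rho$;*
3. *the uninformative signal, if $\mu=\rho$.*

*Every optimal signal is a garbling of the one named. Hence a principal who breaks ties toward more information chooses exactly that signal.*

*Proof.* Let $L$ be an affine function with $L\ge H$ at $a$, at $b$, and at $\rho$ if $a<\rho<b$. These points cut $[a,b]$ into at most two intervals. On each, $H-L$ is convex by Proposition 1 and nonpositive at the endpoints. So $H\le L$ on $[a,b]$, and every feasible signal satisfies

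$$
\mathbb E[H(X)]\le\mathbb E[L(X)]=L(\mu), \tag{2}
$$

with equality if and only if $H=L$ at all of its posteriors.

*Suppose the points can be convexified.* Let $L$ be the line through $P_a$ and $P_b$. If $a<\rho<b$, convexity gives $H(\rho)\le L(\rho)$. Thus (2) applies, and $\langle a,b\rangle$ attains the bound.

*Suppose they cannot.* Then the broken line joining them is not convex. This forces $a<\rho<b$, since otherwise all three points would lie on one convex piece of $H$. It also forces $P_\rho$ to lie strictly above the chord $P_aP_b$.

If $\mu\ge\rho$, let $L$ be the line through $P_\rho$ and $P_b$. It passes strictly above $P_a$. Thus (2) applies, and $\langle\rho,b\rangle$ attains the bound. This signal is uninformative when $\mu=\rho$. Moreover, $H-L$ is convex on $[a,\rho]$, negative at $a$ and zero at $\rho$, so it is negative on $[a,\rho)$. Every optimal signal therefore has its posteriors in $[\rho,b]$. This rules out the maximal signal, and by (B) it makes every optimal signal a garbling of $\langle\rho,b\rangle$.

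If $\mu<\rho$, the same argument applies with the roles of $a$ and $b$ exchanged. ∎

The proof shows why three beliefs suffice. Between consecutive points among $a$, $\rho$ and $b$, the payoff is convex, so additional information never hurts. The only belief inside $[a,b]$ at which the principal may need to stop is $\rho$. She must do so exactly when $P_\rho$ lies strictly above the chord of the maximal signal.

### 4.1 Features of the Optimal Design

One example illustrates two points. Let $r_{00}=r_{11}=v_{11}=1$ and $v_{00}=4$, and let all other payoffs be zero. Take $q_0=q_1=4/5$, $a=2/5$ and $b=4/5$. Then $\bar\mu_P=1/2$, $\bar\mu_A=4/5$, $\rho=1/2$ and $F\equiv4/5$. By Proposition 1,

$$
H(x)=1-x\ \text{ on }[2/5,1/2),\qquad H(x)=4/5\ \text{ on }[1/2,4/5].
$$

The three points cannot be convexified.

**Spreading posteriors that straddle the threshold can hurt.** The proof in Xu (2024) asserts that, when the two posteriors lie on opposite sides of $\rho$, moving them outward weakly raises the payoff. It infers that the maximal signal is best among such signals. In the example with $\mu=1/2$, however, the signal $\langle2/5,z\rangle$ earns

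$$
\frac35+\frac1{50z-20}\qquad\text{for }\tfrac12<z\le\tfrac45,
$$

which strictly decreases in $z$. The signal $\langle2/5,3/5\rangle$ earns $0.70$, while the maximal signal earns $0.65$. Inequality (2) makes this step unnecessary.

**Ties can occur even when the maximal signal is not optimal.** In the example with $\mu=3/5$, both $\langle1/2,4/5\rangle$ and the uninformative signal earn the optimal payoff $4/5$. So the rule of breaking ties toward more information, which Xu imposes for the maximal signal, is also needed to single out the signal in case 1.

The equality condition in (2) describes all ties in cases 1–3. In case 1, $H-L$ is convex on $[\rho,b]$ and vanishes at both ends, so it is either identically zero or negative throughout the interior. If $H$ is affine on $[\rho,b]$, every garbling of $\langle\rho,b\rangle$ is optimal. Otherwise the optimum is unique. The same holds in case 2 with the interval $[a,\rho]$, and in case 3 the optimum is always unique.

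## 5 Discussion and Future Work

Xu's characterization follows from one formula for the delegation-stage payoff and one affine bound. The design step uses nothing about delegation beyond the convexity of $H$ on $[0,\rho]$ and $[\rho,1]$. It therefore applies to any binary-state design problem whose payoff has this property and whose feasible signals are the garblings of a binary signal.

The binary private signal is what gives a single threshold. With richer private information there can be several, and we do not claim that the three-point criterion survives. It would be useful to know which private signals preserve it.

## Appendix A: Justification of (B)

The posterior after a garbling of $\langle u,v\rangle$ is a conditional expectation of the posterior after $\langle u,v\rangle$. It therefore lies in $[u,v]$.

Conversely, let $\tau$ be a finitely supported distribution on $[u,v]$ with mean $\mu$. If $\mu\in\{u,v\}$, then $\tau$ is concentrated at $\mu$ and the claim is immediate. Otherwise, garble $\langle u,v\rangle$ by sending message $x$ with probability

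$$
\tau(x)\,\frac{x-u}{\mu-u}\ \text{ after posterior }v,\qquad \tau(x)\,\frac{v-x}{v-\mu}\ \text{ after posterior }u.
$$

Each expression sums to one over $x$. Posterior $v$ has probability $(\mu-u)/(v-u)$, so message $x$ has probability $\tau(x)$ and induces the posterior

$$
\frac{(x-u)\,v+(v-x)\,u}{v-u}=x.
$$

The garbling therefore induces $\tau$. ∎

*Correction: the heading printed above as "5−1. Information Design" should read "4 Information Design."*
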